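# Harmless Covariate Shift Correction: The Critical Dimension Is Five

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighting removes the bias caused by covariate shift, but it can leave the test risk higher than before. We ask whether least squares admits a *harmless* correction, one whose expected test risk is at most that of the unweighted fit for every regression function. For a fixed design, nondegenerate weights and Gaussian noise of known constant variance, the answer is yes exactly when the model has at least five parameters. We give an explicit harmless estimator whose risk is also within an additive logarithmic term of the weighted fit. We then settle existence for arbitrary weights and noise covariances, and find the sharp trade-off between harm and worst-case risk.

## 1. Introduction

The covariate distribution $q$ of the training data often differs from the distribution $p$ on which a model is used. The usual remedy gives each observation the weight $\beta=dp/dq$ (Shimodaira, 2000). For a misspecified model this removes a bias. It also reduces the sample size $m$, in effect, to

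$$m_{\rm eff}=\Big(\sum_i\beta_i\Big)^2\Big/\sum_i\beta_i^2 .$$

If the bias was small to begin with, the corrected model is worse than the original.

Reddi, Póczos & Smola (2015) address this by regularizing the weighted fit toward the unweighted one. They conclude by reporting that they never found their method harmful. We ask whether *any* correction has this property as a theorem. The requirement is exact: the correction may not raise the expected test risk for any regression function.

This looks impossible at first. If the model is correct, the unweighted fit is efficient, and the difference between the two fits is pure noise. One might hope to pay for this noise with Stein shrinkage, which is available from dimension three. However, shrinkage interacts with the bias, and for some signs of the bias it does harm itself.

The two operations can nevertheless be paired so that this interaction cancels. Let $\hat f_q$ and $\hat f_p$ be the unweighted and weighted fits, and put $D=\hat f_p-\hat f_q$. For a small function $\varepsilon$ of the suitably normalized unweighted fit, add $\varepsilon D+\nabla\varepsilon$ to $\hat f_q$. Whatever the bias, the risk increases by at most $\mathbf E[2\Delta\varepsilon+c\,\varepsilon^2]$. The integrand can be made negative everywhere from dimension five on. This leads to the following algorithm.

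**Step 1: Two fits.** Compute $\hat f_q$, $\hat f_p$ and their difference $D$.

**Step 2: Perturbed prior.** Replace $\hat f_q$ by $\hat f_q+\varepsilon D+\nabla\varepsilon$. This yields a small gain for every regression function.

**Step 3: Gated correction.** Move toward $\hat f_p$ when $D$ is large. The gate is set so that the gain of Step 2 pays for its false alarms.

Our contributions are as follows. (1) With five or more parameters, this estimator always beats the unweighted fit, and it loses at most an additive logarithmic term to the weighted fit. (2) With four or fewer parameters and nondegenerate weights, no harmless correction exists. (3) We give a necessary and sufficient condition for general weights and noise covariances. (4) We determine, in every dimension, the leading constant of the worst-case risk when a small amount of harm is allowed. The proofs are in the appendix.

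### Related Work

Several papers study when weighting is needed (Gogolashvili et al., 2023; Ge et al., 2024). Others control its variance by minimax linear shrinkage (Lei et al., 2021) or by model averaging (Zhang et al., 2026). These results concern rates or asymptotic optimality, not exact dominance over the unweighted fit.

There is also a large literature on combining a biased and an unbiased estimator. Green & Strawderman (1991) and Hansen (2017) dominate the *unbiased* one, from dimension three on. Bickel (1983) and Armstrong et al. (2025) trade performance at zero bias against worst-case risk. Our gate is a smoothed positive-part James–Stein rule of the kind used by the former authors. The last step of our lower bound on the trade-off is a constrained risk argument in the manner of Brown & Low (1996).

In decision-theoretic terms, we ask whether the *biased* estimator is admissible. Cohen (1965) treats a scalar target, and Cohen (1966) treats the whole mean vector, where Stein's (1956) threshold of three appears. Rao (1976) characterizes admissibility among linear estimators, and the first case of our existence proof is his condition. To our knowledge the criterion of Theorem 3, which allows all estimators, is new. Its proof uses the method of Blyth (1951) and the identity of Stein (1981). An inequality of the form $2\Delta\varepsilon+\varepsilon^2\le0$, and with it dimension five, occurs in Johnstone's (1988) work on a different problem, that of estimating the loss of an estimator.

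## 2. Harmless Covariate Shift Correction

### 2.1. Problem Formulation

We condition on the training covariates $X=(x_1,\dots,x_m)$ and observe $y\sim\mathcal N(\mu(X),\Sigma)$. The model $\mathcal F$ is a linear space of functions of dimension $d$. The regression function $\mu$ lies in a larger linear space $\mathcal G$. We identify elements of $\mathcal F$ with their coefficients in an $L^2(p)$-orthonormal basis.

Let $f_p^*$ be the $L^2(p)$-projection of $\mu$ onto $\mathcal F$. Under squared loss, an estimator $\hat f$ with values in $\mathcal F$ has expected excess test risk

$$\mathcal E[\hat f]=\mathbf E\|\hat f-f_p^*\|^2 .$$

Let $\hat f_q$ be the ordinary least squares fit in $\mathcal F$. Let $\hat f_p$ be the $L^2(p)$-projection onto $\mathcal F$ of the least squares fit in $\mathcal G$. It is unbiased for $f_p^*$.

The main instance is the *reweighting problem*. Here $p=\frac1m\sum_i\beta(x_i)\delta_{x_i}$, with weights of mean one, and $\mathcal G$ consists of all functions on $X$. The misspecification is then unrestricted, and $\hat f_p$ is weighted least squares. Other choices of $\mathcal G$ allow test points outside $X$.

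**Definition 1** *An estimator $\hat f$, possibly randomized, is harmless if $\mathcal E[\hat f]\le\mathcal E[\hat f_q]$ for all $\mu\in\mathcal G$. It is trivial if $\hat f=\hat f_q$ almost surely.*

Write $\hat f_q=\theta+\xi$ and $D=\hat f_p-\hat f_q=b+\zeta$, with $\xi$ and $\zeta$ centered. Thus $f_p^*=\theta+b$, and $b$ is the bias to be corrected. Define

$$V=\mathbf E\,\xi\xi^\top,\qquad N=\mathbf E\,\zeta\zeta^\top,\qquad C=\mathbf E\,\xi\zeta^\top .$$

We put $\nu=\operatorname{tr}N$, $\tau=\|N\|_{\rm op}$, $Z=V^{-1}\hat f_q$ and $z=V^{-1}\theta$. Any square integrable correction $\gamma$ satisfies

$$\mathcal E[\hat f_q+\gamma]-\mathcal E[\hat f_q]=\mathbf E\big[\|\gamma\|^2+2\langle\gamma,\xi-b\rangle\big].\tag{1}$$

### 2.2. Assumptions

**Assumption 1** *The distribution $p$ is known. Functions in $\mathcal G$ are square integrable under $p$ and determined by their values on $X$. The $L^2(p)$ norm is nondegenerate on $\mathcal F$.*

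This ensures that the target and both fits are well defined.

**Assumption 2** *The matrix $\Sigma$ is known and positive definite, and it maps $\mathcal G(X)=\{\mu(X):\mu\in\mathcal G\}$ to itself.*

The invariance holds whenever $\Sigma=\sigma^2I$. In a reweighting problem with distinct $x_i$ it holds for every $\Sigma$.

If $\Sigma=\sigma^2I$ then $C=0$, since $D$ is a linear function of the residuals of $\hat f_q$. This is the orthogonality used by Hausman (1978). In the reweighting problem, $\langle f,D\rangle$ is the empirical inner product of $\beta f$ with those residuals. Hence, as functions on $X$,

$$\ker N=\{f\in\mathcal F:\beta f\in\mathcal F\}.\tag{2}$$

We call the weights *nondegenerate* if $N\succ0$.

### 2.3. The Estimator

We first rule out the obvious candidates by standard arguments.

**Lemma 1** *Let $\Sigma=\sigma^2I$.*

1. *A harmless correction $\gamma$ that depends only on the residuals of $\hat f_q$ vanishes almost surely.*
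2. *If $N\succ0$, so does a harmless correction that depends only on $\hat f_q$.*
3. *If the baseline is ridge regression with a fixed positive definite penalty, every estimator that is harmless relative to it equals it almost surely.*

Parts 1 and 3 apply to the regression estimator of Reddi et al. with a fixed first-stage penalty and a second stage tuned on the residuals. A harmless correction of least squares has to use the fit and the residuals together.

Fix $\tau'>0$ and functions $\varepsilon,\omega:\mathbb R^d\to[0,1]$, which are always evaluated at $Z$. Our estimator is

$$\hat f=\hat f_q+aD+\nabla\varepsilon,\qquad a=\varepsilon+(1-\varepsilon)\alpha,\qquad \alpha=\frac{\log(1-\omega+\omega e^{v})}{v},\qquad v=\frac{\|D\|^2}{2\tau'},\tag{3}$$

with $\alpha=\omega$ at $v=0$. The gate $\alpha$ is a smooth version of $(1-t^2/\|D\|^2)_+$, where

$$t^2=2\tau'\log(1/\omega).$$

In the reweighting problem, $\hat f_q+aD$ minimizes the weighted empirical risk plus $\frac{1-a}{a}\|f-\hat f_q\|^2$. So (3) is a doubly robust fit in the sense of Reddi et al., with a data-dependent penalty and the extra term $\nabla\varepsilon$.

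### 2.4. Examples

The following are all reweighting problems.

**Polynomial Regression.** Let $\mathcal F$ be the polynomials of degree less than $d$, with at least $2d$ distinct design points. A Gaussian mean shift gives $\beta(x)\propto e^{cx}$ with $c\ne0$. These weights are nondegenerate, because the functions $x^j$ and $x^je^{cx}$, $j<d$, form a Chebyshev system. If $\beta$ is instead a polynomial of degree $r\le d$, then (2) gives $\dim\ker N=d-r$.

**Regression Tree.** Let $\mathcal F$ be the functions that are constant on each of $d$ fixed leaves, and let the noise be independent with variance $\sigma^2(x)$. Then $C$ is diagonal. Its entry for a leaf has the sign of the test average of $\sigma^2$ on that leaf minus the training average.

**Product Design.** Let $X$ be a grid on which the weights depend on one coordinate and the features on the other. If $\Sigma=\sigma^2I$, then $V=\frac{\sigma^2}{m}I$ and $N=\sigma^2\big(\frac1{m_{\rm eff}}-\frac1m\big)I$.

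## 3. Theoretical Analysis

### 3.1. A Metatheorem

We compare (3) with both fits for general $\varepsilon$ and $\omega$.

**Theorem 1** *Let $C=0$ and $N\ne0$. Fix $\tau'$ and $\varepsilon_0\in(0,1/9]$ such that $\tau_1:=\tau'(1-\varepsilon_0)^2>\tau$. Put*

$$R=\|\zeta\|+\sqrt\tau,\qquad M=\mathbf E\big[R^2e^{R^2/(2\tau_1)}\big]<\infty .$$

*Let $\varepsilon\in[0,\varepsilon_0]$ and $\omega\in(0,1]$ be smooth, let $\varepsilon$ have bounded second derivatives, and suppose that*

$$\|\nabla\varepsilon\|\le\tfrac13\sqrt\tau\,\varepsilon,\qquad\|\nabla\omega\|\le\tfrac23\sqrt\tau\,\omega .$$

*Then the estimator (3) satisfies the following for every $\mu\in\mathcal G$.*

**[Bound A]** $\quad\mathcal E[\hat f]-\mathcal E[\hat f_q]\le\mathbf E\big[2\Delta\varepsilon+2\nu\varepsilon^2+M\omega\big].$

**[Bound B]** $\quad\mathcal E[\hat f]-\mathcal E[\hat f_p]\le\mathbf E\big[2\Delta\varepsilon+(t^2-2\nu)_++\varepsilon^2t^2\big]+7\tau'.$

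Neither right-hand side depends on the bias $b$. We now choose the two functions so that Bound A is negative.

**Theorem 2** *Let $C=0$, $N\neq0$ and $d\ge5$. In (3) take*

$$\tau'=6\tau,\qquad\varepsilon=\frac1{9\nu/\tau+\nu\|Z\|^2},\qquad\omega=\frac{\varepsilon^2}{16}\,e^{-\nu/(6\tau)},$$

*so that $\nabla\varepsilon=-2\nu\varepsilon^2Z$. Then for every $\mu\in\mathcal G$ we have $\mathcal E[\hat f]<\mathcal E[\hat f_q]$ and*

$$\mathcal E[\hat f]\le\mathcal E[\hat f_p]+24\,\tau\log\Big(26\,\nu\big(9/\tau+\|V^{-1}\theta\|^2+\operatorname{tr}V^{-1}\big)\Big).$$

The logarithm multiplies only the largest eigenvalue of $N$, whereas $\mathcal E[\hat f_p]=\operatorname{tr}V+\operatorname{tr}N$ contains all of them.

### 3.2. When a Harmless Correction Exists

The next result covers every problem that satisfies our assumptions.

**Theorem 3** *Suppose that $C$ is symmetric and positive semidefinite, and that*

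$$\dim\ker C+\dim\ker N\le4 .\tag{4}$$

*Then every harmless estimator is trivial. In all other cases there are an estimator $\hat f$ and a constant $K$ such that, for every $\mu\in\mathcal G$,*

$$\mathcal E[\hat f]<\mathcal E[\hat f_q]\qquad\text{and}\qquad\mathcal E[\hat f]\le K\log(2+\|\theta\|).$$

Thus whenever any harmless change is possible, there is one whose risk stays bounded as the bias grows. Setting $C=0$ and using (2) gives the answer to our question.

**Corollary 1** *In the reweighting problem with $\Sigma=\sigma^2I$, a nontrivial harmless estimator exists if and only if*

$$d+\dim\{f\in\mathcal F:\beta f\in\mathcal F\}\ge5 .$$

*For nondegenerate weights the condition is $d\ge5$.*

Without covariate shift the condition reads $2d\ge5$, which is Stein's theorem.

### 3.3. The Price of Avoiding Harm

We now allow a small amount of harm. Fix the design and replace $\Sigma$ by $\Sigma/n$, as when $n$ replicates are averaged. For $0<k\le\infty$ define

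$$\mathcal M_n(k)=\inf\Big\{\sup_{\mu:\|\theta\|\le1}\mathcal E[\hat f]\ :\ \mathcal E[\hat f]\le\mathcal E[\hat f_q]+n^{-1-k}\text{ for all }\mu\in\mathcal G\Big\}.$$

The case $k=\infty$ requires $\hat f$ to be harmless.

**Theorem 4** *Let $C=0$ and $N\succ0$, and let $\tau$ be computed at $n=1$. For $k<\infty$,*

$$\lim_{n\to\infty}\frac{n\,\mathcal M_n(k)}{\tau\log n}=c_d(k):=\begin{cases}2k,&k\le2,\\[2pt]4+\tfrac12(4-d)_+(k-2),&k>2.\end{cases}$$

*For $k=\infty$ the limit is $4$ if $d\ge5$, while $\mathcal M_n(\infty)=\infty$ if $d\le4$.*

### Discussion on the Bounds

Down to harm $n^{-3}$, the price is the familiar one for thresholding, and it does not depend on the dimension. Below that level the price keeps rising in dimensions one to three. From dimension five on, the remaining harm can be removed at no further cost in the leading constant. Dimension four is the boundary: any polynomially small harm is attainable with constant at most $4$, but zero harm is not.

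Theorem 4 also shows that the logarithm in Theorem 2 is necessary. It rules out an estimator that is always at least as good as both fits, since such an estimator, rescaled, would give $\mathcal M_n(\infty)=O(1/n)$.

The scope of these results matters in three ways.

- They are conditional on $X$ and require harmlessness for all $\mu$, with no norm bound. A guarantee of no harm survives averaging over a random design. We make no such claim for the impossibility result.
- Estimators take values in $\mathcal F$. If other predictors are allowed in a reweighting problem with positive weights, a correction $g/\beta$ with $g\in\mathcal F$ is orthogonal in $L^2(p)$ to $\mu-\theta$. The interaction with the bias then disappears, and ordinary Stein shrinkage applies.
- The noise covariance is known. If it is only known to lie in a set, one member satisfying the first part of Theorem 3 rules out any nontrivial harmless estimator.

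## 4. Worked Examples

In place of experiments, we apply the theorems to the examples of Section 2.4.

**Polynomial Regression.** With constant noise variance and a Gaussian mean shift, a cubic fit has no nontrivial harmless correction, while a quartic fit has one. A quadratic fit has one if the weights are linear in $x$, but not if they are quadratic.

**Regression Tree.** If the test points in some leaf are on average less noisy than the training points, then $C$ has a negative eigenvalue. A harmless correction then exists, even for a tree with one leaf. If the test points are noisier in every leaf, then $C\succ0$ and hence $N\succ0$. No nontrivial harmless correction exists, however many leaves there are. Constant variance lies on the boundary between these cases, and there the dimension decides.

**Product Design.** The unweighted and weighted fits have excess risks $\sigma^2d/m+\|b\|^2$ and $\sigma^2d/m_{\rm eff}$. For $d\ge5$ and nonconstant weights, Theorem 2 gives

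$$\mathcal E[\hat f]\le\min\left\{\frac{\sigma^2d}{m}+\|b\|^2,\ \ \frac{\sigma^2}{m_{\rm eff}}\Big(d+O\big(\log(m+\|\theta\|/\sigma)\big)\Big)\right\}.$$

Once $d$ is large compared with the logarithm, the estimator essentially matches the better of the two fits.

## 5. Conclusion

For Gaussian least squares, we determined exactly when covariate shift can be corrected without ever raising the expected test risk. In the standard case the model needs five parameters. The correction is a doubly robust fit with one small extra term, and the optimal worst-case risk of a harmless correction is $(4+o(1))\,\tau\log(n)/n$. We do not know the corresponding criterion for risks averaged over a random design, or for classification.

# Appendix

The letter $K$ denotes constants that may change from line to line. For smooth vector fields $g$ with polynomially bounded first derivatives, Stein's identity gives

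$$\mathbf E\langle\xi,g(Z)\rangle=\mathbf E\operatorname{div}g(Z),\qquad\mathbf E\langle\zeta,g(D)\rangle=\mathbf E\operatorname{tr}\big(N\,\partial g(D)\big).$$

The first formula uses $\operatorname{Cov}(\xi,Z)=I$. The laws of $y$ under different $\mu$ are equivalent, so "almost surely" does not depend on $\mu$.

## A. Preliminaries

**Lemma 2** *There is a linear submodel of $\mathcal G$ on which $(\hat f_q,D)$ is sufficient and which is parametrized by $(\theta,b)\in\mathbb R^d\times\operatorname{range}N$. The covariance of $(\hat f_q,D)$ is nondegenerate on this space.*

**Proof** Write $(\hat f_q,D)=Ay$. Both fits depend on $y$ only through its orthogonal projection onto $\mathcal G(X)$, so the rows of $A$ lie in $\mathcal G(X)$. For $f\in\mathcal F$ we have $Af(X)=(f,0)$. Hence the range of $A$, which is also the range of $A\Sigma A^\top$, equals $\mathbb R^d\times\operatorname{range}N$.

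By Assumption 2, the vectors $\mu(X)=\Sigma A^\top c$ lie in $\mathcal G(X)$. Their likelihoods relative to $\mu=0$ are proportional to $\exp(c^\top Ay)$, and the mean of $Ay$ is $A\Sigma A^\top c$. ■

### Proof of Lemma 1

For part 1, take $\mu\in\mathcal F$. Then $b=0$ and the residuals are independent of $\xi$, so (1) equals $\mathbf E\|\gamma\|^2$.

For part 2, (1) is affine in $b$ for fixed $\theta$, with slope $-2\mathbf E\gamma$. By Lemma 2, $b$ ranges over $\mathbb R^d$. So $\mathbf E\gamma=0$ for every $\theta$, and completeness of the Gaussian location family gives $\gamma=0$.

For part 3, the ridge fit is the posterior mean under a proper Gaussian prior on $\mathcal F$. The Bayes risk of any other estimator exceeds that of the ridge fit by the mean squared distance between the two. ■

## B. Metatheorem

### Proof of Theorem 1

We begin with properties of the gate. Clearly $0<\alpha\le1$. Moreover,

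$$\alpha\le\omega e^{(1-\alpha)v},\qquad(1-\alpha)\|D\|^2\le t^2,\qquad0\le\omega\,\partial_\omega\alpha\le\min(\alpha,1/v),\qquad0\le v\,\partial_v\alpha\le1.\tag{5}$$

The first inequality follows from $e^{\alpha v}(1-e^{-\alpha v})=\omega e^v(1-e^{-v})$ and $1-e^{-\alpha v}\ge\alpha(1-e^{-v})$. The second follows from $e^{\alpha v}\ge\omega e^v$. The third follows from $\omega\partial_\omega\alpha=(1-e^{-\alpha v})/v$. The last holds because $\alpha v$ is convex in $v$, vanishes at zero and has slope at most one.

Since $C=0$, the vectors $Z$ and $D$ are independent. We may therefore apply Stein's identity to either one while conditioning on the other.

**Bound A.** Let $f_0=\hat f_q+\varepsilon D+\nabla\varepsilon$. Stein's identity gives

$$\mathbf E\langle\varepsilon D+\nabla\varepsilon,\xi-b\rangle=\mathbf E\big[\langle\nabla\varepsilon,b\rangle+\Delta\varepsilon-\varepsilon\|b\|^2-\langle\nabla\varepsilon,b\rangle\big].$$

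The terms linear in $b$ cancel. By (1),

$$\mathcal E[f_0]-\mathcal E[\hat f_q]=\mathbf E\big[2\Delta\varepsilon+\nu\varepsilon^2+\|\varepsilon b+\nabla\varepsilon\|^2-2\varepsilon\|b\|^2\big]\le\mathbf E\big[2\Delta\varepsilon+2\nu\varepsilon^2\big],$$

where we used $\varepsilon\le1$ and $2\|\nabla\varepsilon\|^2\le\nu\varepsilon^2$.

Next, $\hat f=f_0+\tilde\alpha D$ with $\tilde\alpha=(1-\varepsilon)\alpha$. Substituting $b=D-\zeta$ and applying Stein's identity to $\xi$ gives

$$\mathcal E[\hat f]-\mathcal E[f_0]=\mathbf E\Big[\tilde\alpha^2\|D\|^2-2\tilde\alpha(1-\varepsilon)\|D\|^2+2\tilde\alpha\big\langle D,\ \zeta+\nabla\varepsilon+\nabla_Z\log\tilde\alpha\big\rangle\Big].$$

By (5) and the hypotheses,

$$\|\nabla\varepsilon\|+\|\nabla_Z\log\tilde\alpha\|\le\frac{\sqrt\tau}3\Big(\varepsilon+\frac{\varepsilon}{1-\varepsilon}+2\Big)\le\sqrt\tau .$$

With $r=(1-\varepsilon)\|D\|$, the integrand is thus at most $\alpha r\big(2R-(2-\alpha)r\big)$, which is at most $\alpha R^2$.

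It can be positive only if $(1-\alpha/2)r<R$. In that case $(1-\alpha)r^2\le R^2$, so $(1-\alpha)v\le R^2/(2\tau_1)$, and (5) gives $\alpha\le\omega e^{R^2/(2\tau_1)}$. The integrand is therefore always at most $\omega R^2e^{R^2/(2\tau_1)}$. Since $R$ is independent of $Z$, Bound A follows.

**Bound B.** Write $\hat f=\hat f_p+g$ with $g=\nabla\varepsilon-(1-a)D$. Since $\hat f_p-f_p^*=\xi+\zeta$, the two forms of Stein's identity give

$$\mathcal E[\hat f]-\mathcal E[\hat f_p]=\mathbf E\Big[\|g\|^2+2\Delta\varepsilon+2\langle\nabla_Za,D\rangle-2(1-a)\nu+2\langle\nabla_Da,ND\rangle\Big].$$

We have $1-a\le1-\alpha$ and $\min(\alpha,1/v)\le v^{-1/2}$. So (5) yields

$$\begin{aligned}\|g\|^2&\le(1-a)t^2+\tfrac23\varepsilon t\sqrt\tau+\tfrac19\tau\varepsilon^2,\\ \langle\nabla_Za,D\rangle&\le\tfrac13\varepsilon t\sqrt\tau+\tfrac23\sqrt{2\tau\tau'},\\ \langle\nabla_Da,ND\rangle&\le2\tau\,v\,\partial_v\alpha\le2\tau .\end{aligned}$$

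Substitute these bounds. Then use $\frac43\varepsilon t\sqrt\tau\le\varepsilon^2t^2+\frac49\tau$, together with $0\le a\le1$ and $\tau\le\tau'$. ■

### Proof of Theorem 2

Take $\varepsilon_0=1/9$, so that $\tau_1=128\tau/27$. We have $\|\nabla\log\varepsilon\|=2\tau\|Z\|/(9+\tau\|Z\|^2)\le\sqrt\tau/3$, so Theorem 1 applies. Differentiating gives

$$\Delta\varepsilon=-2\nu\varepsilon^2\big(d-4\nu\varepsilon\|Z\|^2\big)\le-2(d-4)\nu\varepsilon^2\le-2\nu\varepsilon^2 .$$

To bound $M$, note that $R^2\le\frac98\|\zeta\|^2+9\tau$, whence $R^2/(2\tau_1)\le\|\zeta\|^2/(8\tau)+1$. If $\lambda_j$ are the eigenvalues of $N$, then

$$\mathbf E\,e^{\|\zeta\|^2/(8\tau)}=\prod_j\Big(1-\frac{\lambda_j}{4\tau}\Big)^{-1/2}\le e^{\nu/(6\tau)}.$$

Under the corresponding tilted Gaussian law, $\|\zeta\|^2$ has mean at most $4\nu/3$. Therefore

$$M\le e\big(\tfrac32\nu+9\tau\big)e^{\nu/(6\tau)}\le29\,\nu\,e^{\nu/(6\tau)}.$$

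The integrand of Bound A is thus at most $(-4+2+\frac{29}{16})\nu\varepsilon^2$, which is negative.

In Bound B we have $t^2=2\nu+24\tau\log(4/\varepsilon)$. Hence $2\Delta\varepsilon+\varepsilon^2t^2\le24\tau\varepsilon^2\log(4/\varepsilon)\le2\tau$, and

$$\mathcal E[\hat f]-\mathcal E[\hat f_p]\le24\tau\,\mathbf E\log(4/\varepsilon)+44\tau\le24\tau\,\mathbf E\log(26/\varepsilon).$$

Jensen's inequality and $\mathbf E\|Z\|^2=\|V^{-1}\theta\|^2+\operatorname{tr}V^{-1}$ finish the proof. ■

## C. Existence of Harmless Corrections

We always have $\ker N\subseteq\ker C$. When $C$ is symmetric and positive semidefinite, this gives an orthogonal decomposition of $\mathbb R^d$ into

$$H_2=\ker N,\qquad H_4=\ker C\cap\operatorname{range}N,\qquad H_\infty=\operatorname{range}C .$$

Let $P_2,P_4,P_\infty$ be the projections, and let $d_2,d_4$ be the first two dimensions. Condition (4) says that $2d_2+d_4\le4$.

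For $s\ge1$, place the following prior on the submodel of Lemma 2:

$$z\sim\mathcal N\big(0,(s^{-2}P_2+s^{-1}P_4+C)^{-1}\big),\qquad\theta=Vz,\qquad b=(s^{-1}P_4+C)z .\tag{6}$$

The bias points outward, so that it offsets the shrinkage induced by the prior. Define

$$T=(Z,D),\qquad T'=(P_\infty Z,D),\qquad T_s=\big(P_2Z/s,\ P_4Z/\sqrt s,\ T'\big),$$

where each component is viewed in the subspace in which it lies.

**Lemma 3** *Under (6), the covariance $\Gamma_s$ of $T_s$ converges to $\operatorname{diag}(I,I,\Gamma)$ for some $\Gamma\succ0$. The posterior mean $g_s=\mathbf E[b-\xi\mid y]$ is a linear function of $T$, and $\|g_s\|\le K\|T_s\|/s$ for large $s$.*

**Proof** The first two diagonal blocks of $\Gamma_s$ converge to the identity. The cross-covariances between $P_2Z$, $P_4Z$ and $T'$ are bounded in $s$, so the off-diagonal blocks vanish in the limit. The covariance of $T'$ converges. It dominates the covariance of $T'$ given the parameters, which is positive definite by Lemma 2.

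Since $Z=z+V^{-1}\xi$, we have

$$\operatorname{Cov}(b-\xi,Z)=(P_4+P_\infty)-I=-P_2,\qquad\operatorname{Cov}(b-\xi,D)=(s^{-1}P_4+C)-C=s^{-1}P_4 .$$

Thus $\operatorname{Cov}(b-\xi,T_s)=O(1/s)$. By sufficiency and joint normality, $g_s=\operatorname{Cov}(b-\xi,T_s)\,\Gamma_s^{-1}T_s$. ■

Suppose that $\mathcal E[\hat f_q+\gamma]\le\mathcal E[\hat f_q]+h$ for all $\mu$. Then $\gamma$ is square integrable under (6). Let $\bar\gamma=\mathbf E[\gamma\mid T]$, which by sufficiency depends on neither the parameters nor $s$. Averaging (1) over the prior gives

$$\mathbf E\|\bar\gamma\|^2\le\mathbf E\|\gamma\|^2\le h+2\,\mathbf E\langle\bar\gamma,g_s\rangle.\tag{7}$$

### Proof of Theorem 3: Impossibility

The marginal density of $T$ is proportional to $\pi_s=\exp(-\frac12T_s^\top\Gamma_s^{-1}T_s)$. As $s\to\infty$ with $T$ fixed, Lemma 3 gives

$$g_s\to0,\qquad\pi_s\to\pi_\infty:=\exp\big(-\tfrac12T'^\top\Gamma^{-1}T'\big).$$

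The matrix $2\Gamma_s^{-1}-\operatorname{diag}(0,0,\Gamma^{-1})$ has a positive definite limit. So for some $c>0$ and all large $s$, both $\pi_s$ and $\pi_s^2/\pi_\infty$ are at most $e^{-c\|T_s\|^2}$. Changing variables from $T$ to $T_s$, we obtain

$$\int\|g_s\|^2\Big(\pi_s+\frac{\pi_s^2}{\pi_\infty}\Big)\,dT\le K s^{\,d_2+d_4/2-2}\le K,\tag{8}$$

where the last step is condition (4).

For a harmless estimator, (7) holds with $h=0$. It gives

$$\int\|\bar\gamma\|^2\pi_s\,dT\le2\int\langle\bar\gamma,g_s\rangle\,\pi_s\,dT .\tag{9}$$

By Cauchy–Schwarz and (8), the left side is bounded in $s$. Fatou's lemma then shows that $\bar\gamma\sqrt{\pi_\infty}\in L^2(dT)$.

The functions $g_s\pi_s/\sqrt{\pi_\infty}$ are bounded in $L^2(dT)$ by (8), and they tend to zero pointwise. Hence they tend to zero weakly. The right side of (9) is twice their inner product with $\bar\gamma\sqrt{\pi_\infty}$, so it tends to zero. A second use of Fatou's lemma gives $\bar\gamma=0$ almost everywhere. Now (7) gives $\gamma=0$ almost surely. ■

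### Proof of Theorem 3: Existence

We first construct $f_0=\hat f_q+\gamma$ and $\kappa>0$ such that

$$\mathcal E[f_0]\le\mathcal E[\hat f_q]-\kappa(1+\|z\|)^{-4}\qquad\text{for all }\mu\in\mathcal G.\tag{10}$$

**Case 1: $C$ is not symmetric positive semidefinite.** Let $J_0=C^\top-C$ if this is nonzero. Otherwise let $J_0=ww^\top$ with $w^\top Cw<0$. In both cases $J_0+J_0^\top\succeq0$ and $\operatorname{tr}(J_0C^\top)<0$. Put $J=J_0+\delta I$, with $\delta>0$ so small that $\operatorname{tr}(JC^\top)<0$. For $\gamma=cJD$, expression (1) is at most

$$c^2\big(\|Jb\|^2+\operatorname{tr}(JNJ^\top)\big)+2c\big(\operatorname{tr}(JC^\top)-\delta\|b\|^2\big).$$

For small $c>0$ this is bounded above by a negative constant.

**Case 2: $C$ is symmetric positive semidefinite and $2d_2+d_4\ge5$.** We can choose subspaces of $H_2$ and $H_4$ whose dimensions $(k_2,k_4)$ are one of $(3,0)$, $(2,1)$, $(1,3)$, $(0,5)$. Let $Z_2$ and $Z_4$ be the components of $Z$ in these subspaces, and let $D_4$ and $b_4$ be the components of $D$ and $b$ in the second. Then $D_4$ is independent of $\xi$, since $CP_4=0$. Also $P_2b=0$.

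Write $\nabla_4$ and $\Delta_4$ for derivatives in $Z_4$, and set

$$\rho=1+\|Z_2\|^2+\|Z_4\|^4,\qquad\chi=\rho^{-1/2},\qquad g=-\frac{\frac{23}2Z_2+4Z_4}{\rho},\qquad\gamma=c\,(g+\chi D_4+\nabla_4\chi).$$

The cancellation used for Bound A occurs again, and gives

$$\mathbf E\langle\gamma,\xi-b\rangle=c\,\mathbf E\Big[\operatorname{div}g+\Delta_4\chi+\frac{4\langle Z_4,b_4\rangle}{\rho}-\chi\|b_4\|^2\Big].$$

Each of $\|g\|^2$, $\|\nabla_4\chi\|^2$ and $\chi^2$ is at most $K/\rho$, and $\chi\le1$. Hence $\mathbf E\|\gamma\|^2\le Kc^2\,\mathbf E[1/\rho+\chi\|b_4\|^2]$.

Insert both in (1) and maximize the integrand over $b_4$. With $r=\|Z_4\|^2/\sqrt\rho\in[0,1]$ and $c$ small, we obtain

$$\mathcal E[f_0]-\mathcal E[\hat f_q]\le2c\,\mathbf E\,\frac{Q+Kc}{\rho},\qquad Q=\rho\,(\operatorname{div}g+\Delta_4\chi)+4r .$$

Direct differentiation gives

$$\rho\,\Delta_4\chi=12r^3-2(k_4+2)r,\qquad\rho\operatorname{div}g=-4(k_4-4r^2)-\tfrac{23}2\Big(k_2-\frac{2\|Z_2\|^2}{\rho}\Big).$$

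We have $\|Z_2\|^2/\rho\le1-r^2$. Also $r=0$ if $k_4=0$, and $Z_2=0$ if $k_2=0$. This yields the following bounds.

| $(k_2,k_4)$ | upper bound on $Q$ |
|---|---|
| $(3,0)$ | $-23/2$ |
| $(2,1)$ | $12r^3-7r^2-2r-4\le-1$ |
| $(1,3)$ | $12r^3-7r^2-6r-\frac12\le-\frac12$ |
| $(0,5)$ | $12r^3+16r^2-10r-20\le-2$ |

For small $c$, the risk therefore falls by at least $\frac c2\mathbf E[1/\rho]\ge c/(2\,\mathbf E\rho)$. Since $\mathbf E\rho\le K(1+\|z\|)^4$, this proves (10).

**Removing the bias.** Let $\hat f$ be the point nearest to $f_0$ in the ball of radius $\ell$ around $\hat f_p$. Put $S=\hat f-f_0$ and $W=\|\hat f_p-f_p^*\|$. If $S\ne0$, then $\hat f_p-f_0=S+\ell S/\|S\|$. Consequently, for any $c_1>0$,

$$\|\hat f-f_p^*\|^2-\|f_0-f_p^*\|^2\le-\|S\|^2+2\|S\|(W-\ell)\le(W-\ell)_+^2\le c_1e^{(W^2-\ell^2)/c_1}.$$

Choose $c_1$ with $\mathbf Ee^{2W^2/c_1}<\infty$, and let $\ell^2=c_1\big(c_2+4\log(1+\|Z\|)\big)$. Since $1+\|z\|\le(1+\|Z\|)(1+\|Z-z\|)$, the right side has expectation at most

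$$c_1e^{-c_2}(1+\|z\|)^{-4}\ \mathbf E\big[e^{W^2/c_1}(1+\|Z-z\|)^4\big].$$

The last expectation is finite and does not depend on $\mu$. For large $c_2$, (10) therefore gives $\mathcal E[\hat f]<\mathcal E[\hat f_q]$. Finally, $\mathcal E[\hat f]\le2\mathbf EW^2+2\mathbf E\ell^2\le K\log(2+\|\theta\|)$. ■

## D. The Price of Avoiding Harm

### Proof of Theorem 4

If $k=\infty$ and $d\le4$, Theorem 3 leaves only $\hat f_q$, whose risk is unbounded in $b$. For $d\ge5$ put $c_d(\infty)=4$.

Multiply the labels by $B=\sqrt n$. The noise covariance becomes $\Sigma$, the constraint becomes $\|\theta\|\le B$, and the permitted harm becomes $h=B^{-2k}$. We must show that the optimal worst-case risk is $(2c_d(k)+o(1))\,\tau\log B$.

**Lower bound.** Here $P_4=I$, so (6) reads $z\sim\mathcal N(0,sI)$ and $b=z/s$. By (7) and Lemma 3,

$$\mathbf E\|\gamma\|^2\le2h+4\,\mathbf E\|g_s\|^2\le K(h+s^{-2}).$$

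For $s\ge B^2$, the prior gives $\{\|\theta\|\le B\}$ mass at least $(B^2/s)^{d/2}/K$. So there is a $\theta$ in this ball, with $b_0=V^{-1}\theta/s=O(1/B)$, such that

$$\Pr\nolimits_{\theta,b_0}(\|\gamma\|>1)\le K(s/B^2)^{d/2}(h+s^{-2}).$$

Take $s=B^k$ if $d\le4$ and $k>2$, and take $s=B^2$ otherwise. In each case the right side is at most $KB^{-c_d(k)}$.

Let $w$ be a unit top eigenvector of $N$. Fix $\delta\in(0,1)$ and put

$$b=b_0+\eta\sqrt\tau\,w,\qquad\eta=(1-\delta)\sqrt{2c_d(k)\log B}.$$

Within the submodel, $(\theta,b_0)$ and $(\theta,b)$ are at Mahalanobis distance $\eta$. With $\Phi$ the standard normal distribution function, the Neyman–Pearson lemma gives

$$\Pr\nolimits_{\theta,b}(\|\gamma\|>1)\le\Phi\big(\Phi^{-1}(KB^{-c_d(k)})+\eta\big)\to0 .$$

Since $\hat f-f_p^*=\xi+\gamma-b$ and the law of $\xi$ is fixed, the risk at $(\theta,b)$ is at least $(1-o(1))\tau\eta^2$. This holds uniformly over the permitted estimators. Now let $\delta\to0$.

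**Upper bound.** Fix $\tau'>\tau$, and take $\varepsilon_0$ small enough for Theorem 1.

If $k\le2$, take $\varepsilon=0$ and $\omega=h/M$. Bound A equals $h$, and Bound B gives risk at most $4k\tau'\log B+O(1)$.

Now let $k>2$. If $d\ge5$, put $j=2$ and $L=B$. If $d\le4$, choose $j\in(0,d/2)$ and put $L=B^{k/2}$, so that $h=L^{-4}$. For a small constant $c>0$ define

$$\psi(u)=u^{-j}(1+u)^{j-2},\qquad G(u)=\int_u^\infty\psi,$$

$$u=\frac{B^2+\|Z\|^2}{L^2},\qquad\varepsilon=\frac{c\,G(u)}{L^2},\qquad\omega=\frac{c^2\psi(u)}{L^4}.$$

We have $\psi(u)\le u^{-2}$ and

$$0\le-\frac{u\psi'(u)}{\psi(u)}=j+(2-j)\frac{u}{1+u}\le2 .\tag{11}$$

It follows that $u\psi(u)\le G(u)\le1/u$. Hence $\varepsilon\le c/B^2$, $\omega\le c^2/B^4$, $\|\nabla\log\varepsilon\|\le1/B$ and $\|\nabla\log\omega\|\le2/B$. So Theorem 1 applies for large $B$.

We also have $G^2\le K\psi$. For $u\ge1$ this follows from $G\le1/u$. For $u\le1$ it follows from $G(u)\le(2/j)u^{-j/2}$, which holds because $\psi(u)\le u^{-1-j/2}$ for all $u>0$.

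Using (11) to bound $\Delta\varepsilon$, we find

$$2\Delta\varepsilon+2\nu\varepsilon^2+M\omega\le\frac{c\,\psi(u)}{L^4}\Big[-4(d-2j)+8(2-j)\frac u{1+u}+Kc\Big].\tag{12}$$

Choose $c$ with $Kc\le2(d-2j)$. If $d\ge5$, the bracket is negative, and the estimator is harmless. If $d\le4$, the bracket is negative for $u<u_1:=(d-2j)/8$ and at most $16$ elsewhere. Then (12) is at most $16c\,\psi(u_1)L^{-4}$, which is at most $h$ for small $c$. So the constraint on harm holds in both cases.

It remains to apply Bound B. We have just shown that $2\Delta\varepsilon\le h$. By (11), uniformly over $\|\theta\|\le B$,

$$\mathbf E\log\frac1\omega\le\log\frac{L^4}{\psi(B^2/L^2)}+2\,\mathbf E\log\Big(1+\frac{\|Z\|^2}{B^2}\Big)+O(1)=\log\big(L^{4-2j}B^{2j}\big)+O(1).$$

The risk on this ball is therefore at most $(2+o(1))\,\tau'\log(L^{4-2j}B^{2j})$. For $d\ge5$ the logarithm equals $4\log B$. For $d\le4$ it equals $\big(2k-j(k-2)\big)\log B$, and this coefficient tends to $c_d(k)$ as $j\uparrow d/2$. Letting $\tau'\downarrow\tau$ completes the proof. ■
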